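# A Short Proof of the Sparse Regret Bound for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani, Karnin, Schapire and Zoghi (2016) studied $K$-armed dueling bandits with a unique von Neumann winner supported on $s$ actions. Their main theorem gives, with high probability, regret $\tilde O(\sqrt{sT})$ plus an instance-dependent constant, together with the worst-case rate $\tilde O(\sqrt{KT})$. We give a short, elementary proof. About $\sqrt T$ rounds of uniform exploration are affordable, and their algorithm SPAR2 already performs them, because Exp3.P hardly moves at first. We prove the bound for a three-step algorithm that explores explicitly, and then for SPAR2 itself. No logarithmic factor is hidden, and the additive term improves from $\log^2(1/\delta)$ to $\log(1/\delta)$.

**Keywords:** dueling bandits, von Neumann winner, instance-dependent regret.

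## 1. Introduction

In the dueling bandit problem (Yue et al., 2012), a learner sees only noisy comparisons between pairs of actions. Preferences may be cyclic, so no single action need beat all the others. Dudík et al. (2015) therefore measure the learner against a *von Neumann winner*, a mixture of actions that no action beats on average. Playing two copies of Exp3.P against each other, known as *sparring* (Ailon et al., 2014), gives regret $\tilde O(\sqrt{KT})$.

Balsubramani et al. (2016) replaced $K$ by the size $s$ of the winner's support, at the price of an additive constant. Their algorithm spars until a test certifies the support, and then discards the other actions. Their analysis has three parts: a perturbation theory for the winner, an argument that low regret forces the average play toward the winner, and a count of how often the relevant pairs are then compared.

We show that much less is needed. Uniform exploration followed by a simple pruning rule attains the bound. Beyond the textbook guarantee for Exp3.P and strict complementarity, that proof takes under a page (§5.2). We then prove the bound for SPAR2, with its test unchanged, by showing that it explores almost uniformly too (§5.3–5.4). The two algorithms are handled separately, so a reader who only wants an efficient algorithm with the guarantee can stop after §5.2.

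## 2. Duels, Winners and Regret

There are $K\ge2$ actions and an unknown skew-symmetric matrix $P\in[-1,1]^{K\times K}$. In round $t\le T$ the learner picks $i(t),j(t)$ and observes an independent outcome in $\{\pm1\}$ with mean $P_{i(t),j(t)}$. The *regret against action $k$* is $\sum_t(P_{k,i(t)}+P_{k,j(t)})/2$, and the *regret* $R$ is its maximum over $k$. If $\bar x$ is the empirical distribution of the $2T$ chosen actions, then
$$R=T\max_{k\in[K]}(P\bar x)_k. \tag{1}$$

Vector inequalities are coordinatewise. A *winner* of a skew-symmetric matrix $M$ is a distribution $v$ with $Mv\le0$. One exists by the minimax theorem. We assume that $P$ has a unique winner $w$, with support $S$ of size $s$.

Fix $0<\delta\le1/10$ and put
$$\lambda=\ln(1/\delta),\qquad L_a=\ln(a/\delta),\qquad B_a=\sqrt{aTL_a},\qquad g=48B_K/T .$$
Note that $L_K\le\lambda\ln(eK)$. If $g>1$, any play has $R\le T\le\min\{48B_K,\ 48^2KL_K\}$, and Theorem 1 below is trivial. **We therefore assume $g\le1$.**

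We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $M_{A,A'}$ for a submatrix, and $v_{\min}$ for the smallest positive entry of $v$. Vectors indexed by a subset of $[K]$ are padded with zeros when needed.

## 3. The Algorithms

**Sparring.** Two copies of Exp3.P keep weights on a set of $a$ active actions. All weights start at $1$, and the parameters are
$$\beta_a=\frac{B_a}{aT},\qquad \eta_a=\frac{2+\ln a}{4B_a}. \tag{2}$$
A copy with normalized weights $q$ draws from $p(i)=(1-a\beta_a)q(i)+\beta_a$. The two independent draws duel. The winning copy gains $1$ and the other gains $0$. A copy that drew $I$ and gained $o$ multiplies the weight of each active $i$ by $e^{\eta_aG(i)}$, where
$$G(i)=\frac{o\,\mathbf 1\{i=I\}+\beta_a}{p(i)} .$$
Observe that $a\beta_a\le1/2$, that $\eta_a\le\beta_a/2$, and that $\eta_a$ decreases with $a$.

For $\rho\ge0$, define the *contenders* of a matrix $M$ by
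$$\mathcal C(M,\rho)=\{k:\ \text{some distribution } x \text{ has } Mx\le\rho \text{ and } (Mx)_k\ge-\rho\}.$$
This set can be computed with $K$ linear programs.

> **Algorithm 1: Explore, Prune, Spar (EPS)**
>
> 1. Duel every pair $n=\lfloor B_1/K^2\rfloor$ times. Let $Q$ be the skew-symmetric matrix of average outcomes.
> 2. Set $r=29\sqrt{L_K/n}$ and $A=\mathcal C(Q,2r)$. If $n=0$, take $Q=0$ and $r=\infty$, so that $A=[K]$.
> 3. Spar on $A$ for the remaining rounds.

The second algorithm is that of Balsubramani et al. (2016, Algorithms 1 and 2). We write $\ell$ for their $\alpha\ln(2/\delta)$, where $\alpha>1/2$ is an input.

> **Algorithm 2: SPAR2**
>
> Spar, starting with all actions active. Before each round, run the following test.
>
> 1. For $i\neq j$, let $N_{ij}$ count the duels between $i$ and $j$ so far, let $Q_{ij}$ be their average outcome, and set $r_{ij}=\sqrt{\ell/N_{ij}}$. Unplayed pairs have $Q_{ij}=0$ and $r_{ij}=\infty$. Set $Q_{ii}=r_{ii}=0$.
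> 2. Find a winner $v$ of $Q$. Let $A$ be its support, and set $\epsilon_k=-(Qv)_k$ for $k\notin A$.
> 3. For each $i\in A$, replace column $i$ of $Q_{A,A}$ by ones and take the smallest singular value. Let $\sigma$ be the largest of these numbers, and set
> $$\Delta=\tfrac29\,\sigma\min\Big\{v_{\min},\ \min_{k\notin A}\epsilon_k/\|Q_{k,A}\|\Big\}.$$
> 4. *Accept* if $\sigma>0$, $\|r_{k,A}\|\le\epsilon_k/3$ for all $k\notin A$, and $\|r_{A,A}\|_F\le\Delta$. On acceptance, remove all actions outside $A$. The others keep their weights.

Step 4 is the original test with its maxima over the confidence box written out. The thresholds are below $1$, so clipping that box to $[-1,1]$ changes nothing.

The original statement leaves open both $\alpha$ and the tuning of Exp3.P. We use (2), with $a$ the current number of active actions, and consider the range
$$2\ln(K^2T/\delta)\ \le\ \ell\ \le\ \ell^*:=2KTg^{6/5}. \tag{3}$$
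This range is nonempty, since $T\ge L_K$ gives $\ell^*\ge6T^{2/5}L_K^{3/5}\ge4L_K+2\ln T$.

Some dependence of $\ell$ on $T$ is necessary. For $K=2$, the test drops an action once its net losses in $N$ duels reach $3\sqrt{\ell N}$. If $\ell$ is fixed and $P_{12}=T^{-1/4}$, then by the law of the iterated logarithm the better action is dropped early with probability tending to $1/2$. The regret is then of order $T^{3/4}$.

**Theorem 1** *Let $P$ have a unique von Neumann winner, supported on $s$ actions. Run either EPS, or SPAR2 with $\ell=\ell^*$. There is a constant $C(P)$ such that, for all $T$ and $\delta$, with probability at least $1-10\delta$,*
$$R\le\min\Big\{29\sqrt{sT\ln(s/\delta)}+C(P)\ln(1/\delta),\ \ 48\sqrt{KT\ln(K/\delta)}\Big\}.$$
*For SPAR2, the first bound holds for every $\ell$ in the range (3).*

Running with $\delta/10$ gives confidence $1-\delta$ and changes only constants. This yields Theorem 1 of Balsubramani et al. (2016), with $O$ in place of $\tilde O$ and $\log(1/\delta)$ in place of its square. Neither algorithm needs to know $s$ or anything else about $P$.

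## 4. Our Techniques

### 4.1. Exploration Is Affordable

A round costs at most $1$, so spending $B_1=\sqrt{T\lambda}$ rounds on uniform exploration fits within both bounds. The resulting estimation error tends to zero as $T/\lambda$ grows. Its rate does not matter: while $T/\lambda$ is below any threshold $C(P)$, the trivial bound $R\le T\le C(P)\lambda$ suffices.

SPAR2 explores in the same way. Its learning rate is $O(1/B_1)$, so its play stays nearly uniform for about $B_1/K$ rounds (Lemma 8). This observation replaces Lemmas 10–15 and Theorem 16 of Balsubramani et al. (2016).

### 4.2. Discarded Actions

The maximum in (1) includes discarded actions, about which Exp3.P promises nothing. The original proof does not treat these separately. We control them by convexity. On the segment from $w$ to $\bar x$, the first discarded action to break even would be a contender, and contenders are kept (Lemma 4).

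### 4.3. Related Work

The theorem, SPAR2, and the use of $\sigma$ to measure the stability of the winner are due to Balsubramani et al. (2016). We use none of their lemmas.

The closest later work, and the simplest earlier route we know to a $\sqrt{sT}$ rate, is that of Ito et al. (2025). They spar two copies of Tsallis-INF (Zimmert and Seldin, 2021) and apply a self-bounding argument to its refined regret inequality. Their result covers general zero-sum games with uncoupled players. It bounds pseudo-regret, in which the expectation is taken before the maximum over actions, so it does not give a high-probability bound on (1). Our argument gives that bound, and for EPS it needs only the worst-case guarantee of the base learner.

Action elimination is classical (Even-Dar et al., 2002). Equilibrium supports are identified from noisy samples by Maiti et al. (2023) for $n\times2$ games, and by Jiang and Zhang (2026), using uniform sampling and linear programs, for general games. Yılmaz and Dimitrakakis (2025) analyze explore-then-commit and elimination for games with a pure equilibrium.

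Lemma 3 is the standard analysis of Exp3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, §3.2), applied to sparring as in Dudík et al. (2015). Lemma 4 adapts the familiar fact that linear constraints which are never tight are redundant. The parity argument in Lemma 6 goes back to Kaplansky (1945).

## 5. Analysis

Besides the Hoeffding and Azuma–Hoeffding inequalities, we quote one classical result.

> **Tucker's theorem** (Tucker, 1956). For every real skew-symmetric matrix $M$ there is a vector $x\ge0$ with $Mx\le0$ and $x-Mx>0$.

### 5.1. Two Standard Facts

**Lemma 2** *If $v$ is a winner of a skew-symmetric $M$, then $v_k(Mv)_k=0$ for all $k$. Moreover, $(Pw)_k<0$ for all $k\notin S$.*

**Proof** The terms $v_k(Mv)_k$ are nonpositive and sum to $v^\top Mv=0$. Tucker's vector for $P$ is nonzero, so after normalization it is a winner, and hence equals $w$. ■

We prove the Exp3.P bound in a form that allows arbitrary starting weights. Let $D(k)=-\ln q(k)-\ln q'(k)\ge0$, where $q,q'$ are the normalized weights of the two copies.

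**Lemma 3** *Consider a stretch of sparring, between two stopping times, on an unchanging set of $a$ actions. With probability at least $1-4\delta$, the regret incurred in the stretch against each active $k$ is at most*
$$20B_a+\big(D_{\rm start}(k)-D_{\rm end}(k)\big)/\eta_a .$$
*This is at most $28B_a$ if all starting weights lie in $[1,e]$.*

**Proof** Drop the subscript $a$ and let $\theta=a\beta=B/T$. Consider the copy that draws $i(t)$ and gains $o_t$. Put $y_t(k)=(1+P_{k,j(t)})/2$. We use $e^z\le1+z+z^2$ for $z\le1$.

Given the past and $j(t)$, the variable $G_t(k)-\beta/p_t(k)$ is nonnegative, with mean $y_t(k)$ and variance at most $1/p_t(k)$. Hence $e^{\beta(y_t(k)-G_t(k))}$ has conditional mean at most $1$. Also, $Z_t=\beta/p_t(i(t))\in[0,1]$ has conditional mean $\theta$. By Markov's inequality with a union bound over $k$, and by Azuma–Hoeffding, with probability at least $1-2\delta$,
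$$\sum_t\big(y_t(k)-G_t(k)\big)\le L/\beta=B\quad\text{for all active }k,\qquad \sum_tZ_t\le2B .$$

Since $\eta G_t\le1$, $\eta\le\beta/2$ and $q_t\le p_t/(1-\theta)\le2p_t$,
$$G_t(k)-\frac1\eta\ln\frac{q_{t+1}(k)}{q_t(k)}\le\sum_iq_t(i)G_t(i)+\eta\sum_iq_t(i)G_t(i)^2\le(o_t+4\theta)+(2Z_t+\theta).$$
Summing gives $\sum_t(y_t(k)-o_t)\le10B+\eta^{-1}\ln\big(q_{\rm end}(k)/q_{\rm start}(k)\big)$. Add the same inequality for the other copy. The two gains sum to $1$ in each round, so the left sides add up to the regret against $k$.

Finally, weights in $[1,e]$ give $D_{\rm start}(k)\le2(1+\ln a)\le8B\eta$. ■

### 5.2. Contenders and the Regret of EPS

We first show that it is enough to compete with the contenders.

**Lemma 4** *If a distribution $x$ has $(Px)_i\le\rho$ for all $i\in\mathcal C(P,\rho)$, then $Px\le\rho$.*

**Proof** Suppose not, and let $f(y)=\max_{k\notin\mathcal C(P,\rho)}(Py)_k$. Then $f(w)\le0<f(x)$, so $f(y)=0$ at some $y$ on the segment from $w$ to $x$. Every contender $i$ has $(Py)_i\le\rho$, because this holds at both endpoints. Thus $Py\le\rho$, while $(Py)_k=0$ for some $k\notin\mathcal C(P,\rho)$. This makes $k$ a contender, a contradiction. ■

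**Lemma 5** *There is $\gamma\in(0,1]$ such that $\mathcal C(P,\rho)\subseteq S$ for all $\rho<\gamma$.*

**Proof** If $S=[K]$, take $\gamma=1$. Otherwise let
$$\gamma=\min_{k\notin S}\ \min_x\ \max\Big\{\max_i(Px)_i,\ -(Px)_k\Big\},$$
where $x$ ranges over distributions. If $\gamma\le0$, a minimizing $x$ is a winner, so $x=w$ and $(Pw)_k\ge0$ for some $k\notin S$. This contradicts Lemma 2. ■

**Proof of Theorem 1 for EPS** By Hoeffding's inequality, with probability at least $1-\delta$ every entry of $Q$ is within $r$ of the corresponding entry of $P$. Then, directly from the definition,
$$S\subseteq\mathcal C(P,r)\subseteq A\subseteq\mathcal C(P,3r).$$

Let $a=|A|$ and $\rho=29B_a/T$. Since $n\le T/K$, we have $\rho\le r$, so $A$ contains $\mathcal C(P,\rho)$. Exploration lasts at most $B_1$ rounds. By Lemma 3, with probability at least $1-4\delta$ we therefore have $(P\bar x)_i\le\rho$ for all $i\in A$. Lemma 4 gives
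$$R\le29B_a\le29B_K .$$

If $3r<\gamma$, then $a=s$ by Lemma 5, and we are done. Otherwise $n\le87^2L_K/\gamma^2$, so $B_1=O(K^2L_K/\gamma^2)$. In that case
$$R\le29B_K\le29\sqrt{K\ln(eK)}\,B_1\le C(P)\lambda,\qquad C(P)=O\big(K^{5/2}\ln^{3/2}(eK)/\gamma^2\big).\quad ■$$

### 5.3. The Test of SPAR2

Call the estimates *valid* if $|Q_{ij}-P_{ij}|\le r_{ij}$ for all $i,j$. We show that with valid estimates the test never errs, and that it accepts once the radii are small.

**Lemma 6** *If the test accepts with valid estimates, then $A=S$ and $w\ge\frac57v$. Moreover, every distribution $y$ on $S$ satisfies*
$$(Py)_k\le-\frac{\epsilon_k}3+\frac{\sqrt K\,\|P_{S,S}\,y\|}{\sigma}\qquad\text{for all }k\notin S. \tag{4}$$

**Proof** Write $P^0=P_{A,A}$ and $Q^0=Q_{A,A}$, and let $M$ be the matrix attaining $\sigma$. If $z$ sums to zero, then $z^\top M$ is $z^\top Q^0$ with one coordinate set to zero, so $\sigma\|z\|\le\|Q^0z\|$. By Lemma 2, $Q^0v=0$. Hence every $y\in\mathbb R^A$ with coordinate sum $c$ satisfies
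$$\sigma\|y-cv\|\le\|Q^0y\|\le\|P^0y\|+\Delta\|y\|. \tag{5}$$
For a distribution $y$ on $A$ and $k\notin A$, this and the definition of $\Delta$ give
$$(Py)_k\le(Qv)_k+\|Q_{k,A}\|\,\|y-v\|+\|r_{k,A}\|\le\Big(-1+\frac29+\frac13\Big)\epsilon_k+\frac{\sqrt K\|P^0y\|}{\sigma}.$$
This proves (4) with $A$ in place of $S$.

By (5), the kernel of $Q^0$ is spanned by $v$. Skew-symmetric matrices have even rank, so $|A|$ is odd and $P^0$ is singular. Take a unit vector $u\in\ker P^0$ with coordinate sum $c\ge0$. By (5), $\|u-cv\|\le\frac29v_{\min}$. Hence $c\ge\frac79$ and $u/c\ge\frac57v$, so $u/c$ is a distribution with support $A$. The coordinates of $Pu/c$ vanish on $A$, and they are nonpositive elsewhere by the inequality just proved. Therefore $u/c=w$. ■

**Lemma 7** *There is $\rho_0>0$, depending only on $P$, such that the test accepts whenever the estimates are valid and all $r_{ij}\le\rho_0$.*

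**Proof** Otherwise there is a sequence of rejected inputs with $r\to0$ and $Q\to P$. Every limit point of the chosen winners $v$ is a winner of $P$, so $v\to w$. By Lemma 2, eventually $v$ is positive on $S$ and $Qv$ is negative off $S$, which forces $A=S$. Also, $v_{\min}$ and each $\epsilon_k$ have positive limits.

So does $\sigma$. To see this, let $M$ be $P_{S,S}$ with column $i$ replaced by ones, and suppose $z^\top M=0$. Then $z$ sums to zero and $z^\top P_{S,S}$ vanishes off coordinate $i$. It vanishes there too, since $z^\top P_{S,S}\,w=0$ and $w_i>0$. By Lemma 2, $w+tz$ is a winner for small $t$, so $z=0$. Thus $M$ is nonsingular.

All thresholds in the test therefore stay bounded away from zero while $r\to0$. The test eventually accepts, a contradiction. ■

### 5.4. The Regret of SPAR2

**Lemma 8** *Let $m=\lfloor B_1/(3K)\rfloor$. As long as at most $m$ rounds have been played and nothing has been removed, all weights lie in $[1,e]$, and each copy draws each action with probability at least $1/(eK)$.*

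**Proof** Weights in $[1,e]$ give $p(i)\ge1/(eK)$, and hence $0\le G(i)\le6K$. The next round raises each log-weight by at most $6K\eta_K\le6K\eta_1=3K/B_1$. The claim follows by induction. ■

**Proof of Theorem 1 for SPAR2** Apply Hoeffding's inequality to each pair and each sample size. The estimates are valid at all times, except with probability $K^2Te^{-\ell/2}\le\delta$. By Lemma 6 there is then at most one removal, and it leaves exactly $S$. Except with probability $8\delta$, Lemma 3 holds for the stretches before and after it. We assume these events.

If nothing is removed, then $R\le28B_K$. This settles the case $s=K$, so let $s<K$.

*The instance-dependent bound.* Let $\tau=T/\lambda$. We show that $R\le29B_s$ once $\tau$ exceeds a constant $C(P)$. For smaller $\tau$ we have $R\le T\le C(P)\lambda$. For large $\tau$, with implied constants depending only on $K$,
$$m=\Theta(\lambda\tau^{1/2}),\qquad g=O(\tau^{-1/2}),\qquad \ell\le\ell^*=O(\lambda\tau^{2/5}).$$

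By Lemma 8, each of the first $m$ rounds, until a removal, duels any given pair with conditional probability at least $2/(eK)^2\ge1/(4K^2)$. By Azuma–Hoeffding, either a removal occurs in these rounds or every pair duels at least $m/(8K^2)$ times, except with probability $K^2e^{-m/(32K^4)}$. This probability is at most $\delta=e^{-\lambda}$ for large $\tau$. In the second case,
$$r_{ij}^2\le8K^2\ell/m=O(\tau^{-1/10}),$$
so for large $\tau$ the next test accepts, by Lemma 7.

Either way, the removal happens after at most $m$ rounds, with all weights in $[1,e]$. By Lemma 3, the regret against each $i\in S$ is at most $m+28B_s\le29B_s$. For large $\tau$ we have $29B_s/T\le g<\gamma$, and Lemmas 4 and 5 give $R\le29B_s$.

*The worst-case bound.* Let $\ell=\ell^*$, and suppose a removal occurs, at any time. Removal can only decrease $D(i)$ for $i\in S$, and $\eta_s\ge\eta_K$. Adding the two bounds from Lemma 3 therefore gives
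$$(P\bar x)_i\le(28B_K+20B_s)/T\le g\qquad\text{for all }i\in S.$$
It remains to show that $(P\bar x)_k\le0$ for $k\notin S$. Take $v,\sigma,\Delta,\epsilon_k,r$ from the test that caused the removal. Put $h=\ell/T=2Kg^{6/5}$ and $\mu=\sum_{k\notin S}\bar x_k$.

By (4) with $y=w$,
$$\tfrac13\sum_{k\notin S}\epsilon_k\bar x_k\le-\bar x^\top Pw=w^\top P\bar x\le g .$$
Since the test accepted, each $k\notin S$ had been played at least $9\ell/\epsilon_k^2$ times, so $\bar x_k\ge9h/(2\epsilon_k^2)$. These two inequalities give, in turn,
$$\epsilon_k\ge\frac{3h}{2g},\qquad \mu\le\frac{2g^2}h .$$
In particular $h\le g\le1$, because $\epsilon_k\le1$.

Move the mass $\mu$ of $\bar x$ onto $S$ to obtain a distribution $y$ on $S$. This changes each coordinate of $P\bar x$ by at most $2\mu$. Hence
$$(Py)_i\le b:=g+2\mu\le5g^2/h\qquad\text{for all }i\in S.$$
These coordinates average to zero under $w$, by Lemma 2, so each has absolute value at most $b/w_{\min}$.

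If $s>1$, then for distinct $i,j\in S$ the test and Lemma 6 give
$$\sqrt h\le r_{ij}\le\Delta\le\tfrac29\sigma v_{\min}\le\tfrac12\sigma w_{\min}.$$
The last term of (4) is then at most $Kb/(2\sqrt h)$. If $s=1$, that term is zero. In both cases, for $k\notin S$,
$$(P\bar x)_k\le-\frac{\epsilon_k}3+2\mu+\frac{Kb}{2\sqrt h}\le-\frac h{2g}+\frac{5Kg^2}{h^{3/2}}\le0,$$
because $h^{5/2}=(2K)^{5/2}g^3\ge10Kg^3$. Thus $R\le gT=48B_K$.

The failure probabilities total at most $10\delta$. ■

## 6. Conclusion

The sparse regret bound follows from a short period of near-uniform play and a convexity argument. For EPS, uniqueness of the winner serves only to identify $\mathcal C(P,0)$ with $S$, so the same proof works for every $P$ with $s$ replaced by $|\mathcal C(P,0)|$.

Two questions about SPAR2 lie outside Theorem 1. First, our constant $C(P)$ is explicit for EPS but comes from compactness for SPAR2, so we do not recover the particular estimate in Corollary 18 of Balsubramani et al. (2016). Second, the instance-dependent bound holds with logarithmic $\ell$, but our proof of the worst-case bound uses $\ell=\ell^*$. We do not know whether logarithmic $\ell$ suffices there.
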